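# Decentralized Navigation with Limited Sensing Is Undecidable for Two Fixed-Speed Vehicles Under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether decentralized navigation controllers can be synthesized whenever they exist. We consider two identical fixed-speed unicycles among disc obstacles in a bounded planar workspace, under small bounded disturbances. The vehicles know the map and their own states, and they may share all their information whenever they are within sensing range. We prove that no algorithm decides whether deterministic sampled-data controllers can bring them to their goal discs without collision. This remains true when a centralized controller is known to succeed, and when every solvable instance is promised to be solvable with a fixed safety margin. The required sensing range cannot be approximated within any constant factor, and the required time has no computable bound. We also give one workspace in which collisions can be avoided forever, but not by any computer program. Finally, for teams of such vehicles and fully actuated escorts that relay information without delay, the problem with a margin is decidable when the maintained links form a connected graph. It is undecidable when they form two components.

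**Index Terms.** Multi-Agent Systems, Decentralized Control, Collision Avoidance, Connectivity Maintenance, Robust Control, Undecidability.

## I. Introduction

Aircraft and mobile robots that share a workspace usually perceive one another only at short range. While they are apart, disturbances move each of them in ways that the others cannot observe. A basic goal of decentralized navigation is a design method that works whenever the task can be accomplished. Filotheou, Nikou and Dimarogonas [1] state this goal for uncertain nonlinear agents among spherical obstacles. They ask for decentralized feedback that avoids collisions, maintains the initial links and reaches the goals from all feasible initial conditions. Their predictive control theorem assumes, among other things, that a tightened optimal control problem is initially feasible.

Many sufficient conditions are available. Navigation functions under limited sensing are studied in [2], contingency plans for predictive control in [3], and communication-free deadlock resolution in [4]. There are also reasons to expect a complete method. For a controller that sees the whole state, finite abstractions are complete up to an arbitrarily small robustness margin [5]. For agents with independent transitions and observations, finite-horizon decentralized planning has a much simpler structure than in general [6]. For discounted problems with local interaction and local communication, simple decentralized policies are nearly optimal [7].

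In the other direction, undecidability is known for team games [8], distributed synthesis [9], decentralized supervision [10], [11], and team motion planning through gadgets with internal states [12]. In those models, a shared plant or specification remembers the joint behavior of the players. Gimbert [13] proves undecidability for six asynchronous processes that share their histories whenever they synchronize. These results do not settle the navigation problem. Here the dynamics and disturbances are decoupled and the environment is static. The only coupling is a distance constraint, and the agents can communicate before they violate it.

The contribution of this paper is to show that no complete method exists, even for two vehicles.

1. For two fixed-speed unicycles with any sufficiently small positive disturbance bound, decentralized navigation among discs is undecidable (Theorem 1 and Corollary 1). The vehicle model is the same in all instances.
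2. Collision avoidance alone is undecidable for these vehicles. In one workspace it is possible, but no digital controller achieves it (Theorem 2).
3. When links must be maintained and information is relayed without delay, the problem with a margin is decidable for a connected link graph and undecidable for two components (Theorem 3). Giving each agent a neighbor, as in [1], does not restore decidability.

The main observation is that failing to see the other vehicle conveys information. We arrange that this information suffices to make two vehicles check adjacent cells of a Turing machine, without letting either learn which cell the other holds. Checking a computation along a chain of indistinguishable histories is an established technique [8], [9], [14]. Narrow channels have been used to prove hardness of curvature-constrained planning [15], and our use of inseparable sets follows Hanf [16]. The new ingredients are a game with two independent players and no shared memory, and its robust realization by a ring road.

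The fixed speed is essential to our proof, and we make no claim about vehicles that can stop. Our model is the unicycle simulated in [1], with its forward speed held constant. It has no equilibrium, so goals are discs, and the conditional theorem of [1] does not apply to it.

Section II fixes notation and Section III states the problem. Section IV presents the construction and the theorems, and Section V concludes. The longer proofs are in the appendices.

## II. Notation and Preliminaries

The Euclidean norm is $\|\cdot\|$, and $\operatorname{sat}(v)=\max\{-1,\min\{1,v\}\}$.

**Definition 1.** A *machine* is a deterministic Turing machine with tape cells $1,2,\dots$. Cell $c$ carries a read-only bit $\beta_c$ and is otherwise initially empty. Cell 1 is permanently *marked*. The head starts there in a non-halting state, never leaves the tape, and can halt only there.

We write a computation as rows $a_n(c)$, with $n,c\ge0$, over a finite alphabet $\Sigma$. Set $a_n(0)=\triangleright$, and $a_n(c)=\square$ for $c>n$. For $1\le c\le n$, the symbol $a_n(c)$ describes cell $c$ after $n-1$ steps. It includes the bit, the mark, and the machine state if the head is there. The machine determines a finite table $F$ with

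$$a_n(c)=F\big(a_{n-1}(c-1),a_{n-1}(c),a_{n-1}(c+1),\beta_n\big),\qquad 1\le c\le n. \tag{1}$$

The table ignores its last argument unless its second is $\square$. It ignores its first argument when its second is marked. Let $H\in\{2,3,\dots,\infty\}$ be the first $n$ for which $a_n(1)$ contains the halting state.

**Property 1** ([17]). No algorithm decides whether a given machine that ignores its bits halts. There is also a machine $M^\star$ that runs forever on some bit sequence, but halts on every computable bit sequence.

For the second statement, take disjoint recursively enumerable sets $A$ and $B$ that no computable set separates. The machine enumerates them, and halts on finding $c\in A$ with $\beta_c=0$ or $c\in B$ with $\beta_c=1$.

## III. Problem Formulation

### A. System Model

Vehicle $i\in\{1,2\}$ is a disc of radius $r$ with center $p_i\in\mathbb R^2$ and heading $\theta_i$. Its state $x_i=(p_i,\theta_i)$ obeys

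$$\dot x_i=\begin{bmatrix}\cos\theta_i\\ \sin\theta_i\\ u_i\end{bmatrix}+w_i,\qquad |u_i|\le1,\qquad \|w_i\|\le\varepsilon, \tag{2}$$

where $w_i$ is a measurable disturbance. An *instance* specifies, by rational numbers, the values $\varepsilon$ and $r$, a workspace disc, finitely many disjoint obstacle discs, the initial states, a goal disc for each vehicle, and a sensing range $d$.

**Definition 2.** A *controller with range $d$* has sampling instants $t_k=kh$ for some $h>0$. A *contact* occurs at $t_k$ if $\|p_1(t_k)-p_2(t_k)\|<d$. Each vehicle knows the instance, the time and its own past, and at a contact it learns everything that the other knows. At $t_k$, it selects a measurable input on $[t_k,t_{k+1})$ as an arbitrary deterministic function of its knowledge.

Memory and computation are unrestricted. In particular, vehicles in contact may exchange predicted trajectories or optimize jointly.

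**Definition 3.** A *digital controller* has the same information pattern and a rational sampling period, and each vehicle runs a computer program. At each sampling instant, the program reads rational approximations of its measurements, to any accuracy it requests, and outputs a rational constant input. Its guarantees must hold for every admissible choice of the approximations.

### B. Objectives

**Definition 4.** A controller is *safe* if, for all disturbances and at all times, both vehicles lie inside the workspace, neither touches an obstacle, and $\|p_1-p_2\|>2r$. It is *successful* if, in addition, each $p_i$ eventually enters its goal disc and stays there. Either property holds *with margin $\delta$* if it persists when $\varepsilon$ is increased by $\delta$ and all these distance requirements are tightened by $\delta$.

### C. Problem Statement

**Problem 1.** Given an instance and a rational $\delta>0$, answer "yes" if some controller with range $d$ is successful with margin $\delta$. Answer "no" if no controller with range $d$ is successful. Either answer is allowed in the remaining cases.

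**Problem 2.** Do the same with "safe" in place of "successful".

An algorithm therefore never has to resolve a borderline instance.

## IV. Main Results

We first define a finite game. We then build a road on which the lane of a vehicle is its state in that game.

### A. The Encounter Game

Fix a machine. There are three kinds of states:

- *Working* states $(\lambda,\mathrm{age},\alpha_-,\alpha_0,\alpha_+)$. The *label* $\lambda$ lies in $\mathbb Z_4$, the age is waiting, new or old, and $\alpha_-,\alpha_0,\alpha_+\in\Sigma$.
- States $\mathrm{quit}(\lambda,\lambda')$, with $\lambda,\lambda'\in\mathbb Z_4$.
- One state $\mathrm{done}$.

Both players start in a state $\iota$, which is a separate copy of $(1,\text{waiting},\triangleright,\square,\square)$. In each round $n=1,2,\dots$, a working player makes one move. If it is waiting, an adversary first selects *stay* or *go*. Each $*$ below is a free choice of the player.

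- **(M1)** After *stay*, it may move to $(\lambda+1,\text{waiting},*,\square,\square)$.
- **(M2)** After *go*, it may move to $(\lambda,\text{new},*,F(\alpha_-,\alpha_0,\alpha_+,*),*)$.
- **(M3)** If new or old, it may move to $(\lambda,\text{old},*,F(\alpha_-,\alpha_0,\alpha_+,*),*)$.
- **(M4)** Except from $\iota$, it may instead move to $\mathrm{quit}(\lambda,*)$ or to done. The move to done is forbidden if $\alpha_0$ is marked and not halting.

A player in a quit state or in done exits in the next round.

The following unordered pairs of states *conflict*:

- **(C1)** States of different kinds.
- **(C2)** $\mathrm{quit}(\lambda,\lambda')$ and $\mathrm{quit}(\mu,\mu')$, unless $\lambda'=\mu$ and $\mu'=\lambda$.
- **(C3)** Working states with equal labels and different symbols $\alpha_0$.
- **(C4)** Working states $(\lambda,\cdot,\alpha_-,\alpha_0,\alpha_+)$ and $(\lambda+1,\cdot,\alpha'_-,\alpha'_0,\alpha'_+)$ with $(\alpha_0,\alpha_+)\ne(\alpha'_-,\alpha'_0)$.

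This is the *navigation version* of the game. The *safety version* deletes done and every working state whose $\alpha_0$ is halting.

The *cell* of a player in round $n$ is the number of the round in which it received *go*, or $n+1$ if it is still waiting. For $1\le c\le n+1$, the *correct state* is

$$s_n(c)=\big(c \bmod 4,\ \mathrm{age},\ a_n(c-1),\ a_n(c),\ a_n(c+1)\big),$$

where the age is old for $c<n$, new for $c=n$, and waiting for $c=n+1$.

The players have two ways to finish. They can quit by naming each other's labels, which is easy after a contact. Otherwise they must display the computation until it halts.

### B. Lanes and Wind Forks

Fix the constants

$$\eta=10^{-5},\quad \kappa=\frac{\eta}{20},\quad K=30,\quad X^\star=100+\frac{100}{\kappa},\quad Y^\star=3X^\star,\quad K_1=2Y^\star+200 .$$

From now on, $\varepsilon$ is any sufficiently small positive rational. The smallness threshold and all constants in $O(\cdot)$ are absolute, and in particular independent of the machine. Set

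$$r=3\varepsilon^2,\qquad \delta_0=\varepsilon^3/4,\qquad m=\lceil 3/\varepsilon^3\rceil,\qquad \ell=(2+\eta)/m .$$

The controllers that we construct use $h=\varepsilon\ell\le\varepsilon^4$. The impossibility results allow every $h$.

Consider a vehicle traveling counterclockwise near a circle of radius $R\ge1/\varepsilon$. Let $\sigma$ be its progress in arc length along the circle, $y$ its inward offset, and $\varphi$ its heading relative to the tangent. Resolving the disturbance in the same frame gives

$$\dot\sigma=\frac{\cos\varphi+w_\parallel}{1-y/R},\qquad \dot y=\sin\varphi+w_\perp,\qquad \dot\varphi=u+w_\theta-\frac{\dot\sigma}{R}.$$

Clockwise travel is the mirror image. Introduce the scaled variables

$$t=\varepsilon s,\qquad \sigma=\varepsilon X,\qquad y=\varepsilon^2Y,\qquad \varphi=\varepsilon\Theta,\qquad w_\perp=\varepsilon W .$$

If $|\Theta|\le K_1+2$, $|y|\le\varepsilon^2R$ and $\|w\|\le\varepsilon+\delta_0$, then

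$$\frac{dX}{ds}=1+w_\parallel+O(\varepsilon^2),\qquad \frac{dY}{ds}=\Theta+W+O(\varepsilon),\qquad \frac{d\Theta}{ds}=u+O(\varepsilon), \tag{3}$$

with $|W|\le1+O(\varepsilon)$. The last two equations also hold with $X$ as the independent variable.

A *lane* is a continuously differentiable, piecewise quadratic graph $Y=\gamma(X)$ with $|\gamma'|\le K$ and $|\gamma''|\le\kappa$. We use four kinds of junctions, each described in local coordinates.

- At a *branch*, two lanes coincide and then separate monotonically.
- A *merge* is a reversed branch.
- At a *crossing*, two lanes exchange order. Their difference is monotone, and they equal $\pm KX$ for $|X|\le3$.
- At a *wind fork*, the lane $Y=0$, $-32\le X\le0$, opens into a *bay*. The bay is $[0,X^\star]\times[-Y^\star-2,Y^\star+2]$ with the *island* $\{X>19.99,\ |Y|<179\}$ removed. Two lanes leave it at $Y=\pm Y^\star$.

Junctions occupy $X$-intervals at least 10 apart. Except for the parts that meet in one junction, lanes and bays are at least 100 apart in $Y$ at every $X$. An *exit lane* ends within unscaled distance 1 of the center of a goal disc of radius $3/\varepsilon$. Each goal disc is at unscaled distance at least 1 from all other lanes and bays.

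The *road* consists of the bays, the goal discs, and the points within $1+\eta$ of a lane in the $Y$ direction. The obstacles are discs of radius $\varepsilon^3/3$, centered at points of the grid $\varepsilon^3\mathbb Z^2$ in the workspace. We include every grid point farther than $r+2\varepsilon^3$ from the road, and none within $r+\varepsilon^3$ of it. Such a selection can be computed by approximate distance evaluation. A vehicle centered on the road clears every obstacle by at least $2\varepsilon^3/3$.

**Lemma 1.** *Suppose that a vehicle starts on a lane, tangent to it, and never touches an obstacle. Until it takes an exit lane, $|\Theta|<K_1$ and the vehicle follows the lanes forward. It keeps its lane at every crossing. Moreover:*

1. *on a lane away from other lanes, including the entry lane of a fork, $|Y-\gamma(X)|\le1+\eta+O(\varepsilon)$;*
2. *at a crossing, $|X|\le\varepsilon$ implies $|Y|\le2$;*
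3. *in a fork, $20\le X\le X^\star$ implies $|Y|>178.5$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\gamma$ satisfy the slope and curvature bounds of a lane. If $Y=\gamma(X)$ and $\Theta=\gamma'(X)$ at a sampling instant, then a sampled feedback maintains*

$$|Y-\gamma(X)|\le1+\eta,\qquad |\Theta-\gamma'(X)|\le1+\eta$$

*for all $\|w\|\le\varepsilon+\delta_0$.*

*Proof.* See Appendix B. ∎

A vehicle can therefore take either lane at a branch. At the end of its exit lane, it can remain in the goal disc by tracking a circle of radius $1/\varepsilon$ tangent to its current heading.

At a wind fork, the disturbance can make the choice. For $\xi\in[-30,0]$, define $W_\xi(X)$ to be $1$ on $[-30,\xi]$, $-1$ on $[\xi+\varepsilon,20]$, zero outside $[-31,21]$, and linear on the remaining intervals.

**Lemma 3.**

1. *A vehicle that tracks the entry lane as in Lemma 2 can traverse the fork on the road and resume tracking on one of the outgoing lanes, for all $\|w\|\le\varepsilon+\delta_0$.*
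2. *Under any safe controller, a disturbance with $w_\perp=\varepsilon\sqrt{1-\varepsilon}\,W_0(X)$, $|w_\parallel|\le\varepsilon^{3/2}$ and $w_\theta=0$ sends the vehicle to the lower lane. Reversing the sign of $w_\perp$ sends it to the upper lane.*

*Proof.* See Appendix C. ∎

The disturbance can also dictate the timing.

**Lemma 4.** *Let a schedule $\sigma^\star$ satisfy $\sigma^\star(0)=\sigma(0)$ and $|\dot\sigma^\star-1|\le\varepsilon^{3/2}/2$. Under any safe controller, the disturbance*

$$w_\parallel=-\varepsilon^{3/2}\operatorname{sat}\big((\sigma-\sigma^\star)/\varepsilon^3\big) \tag{4}$$

*maintains $|\sigma-\sigma^\star|\le\varepsilon^3$ until the vehicle takes an exit lane.*

*Proof.* By Lemma 1 and (3), $\dot\sigma=1+w_\parallel+O(\varepsilon^2)$. Hence $|\sigma-\sigma^\star|$ decreases whenever it is at least $\varepsilon^3$. ∎

The disturbances in Lemmas 3 and 4 have joint norm at most $\varepsilon$. They are specified as Lipschitz feedbacks. A sampled controller then has a unique run, which is also its run under the resulting time signal $w(t)$.

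### C. The Ring Road

Fix a version of the game and an integer $\Lambda\ge1$. Vehicle 1 starts at the south of the circle and travels counterclockwise. Vehicle 2 starts at the north and travels clockwise. Each measures $\sigma$ from its own start, and one lap is one round. If both follow the schedule $\sigma^\star(t)=t$, they pass each other at the east point and at the west point.

Each vehicle has one lane around the circle for every state other than $\iota$. It also has a short starting lane for $\iota$, which begins at $\sigma=-2$. The vehicle starts on this lane with $\Theta=\gamma'=0$. The lanes of vehicle 1 lie in $y>0$ and those of vehicle 2 in $y<0$, except at the conflict crossings below. Lanes run parallel to the circle outside the following structures.

**Switchyards.** Each vehicle's switchyard begins at its own $\sigma=1$. First, every waiting lane, including that of $\iota$, passes through a wind fork whose outgoing lanes represent *stay* and *go*. Each resulting lane, and each new or old lane, branches into one copy per permitted move. Crossings sort the copies by their target states, and copies with the same target merge. Incoming quit and done lanes lead to the exit lane. The *state in round $n$* is the lane on which the vehicle leaves its switchyard for the $n$th time.

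**Conflict crossings.** Near the east point, we treat each conflicting pair $(q_1,q_2)$ in turn. Crossings within each vehicle's lanes make $q_1$ and $q_2$ the two lanes nearest to the circle. These two lanes cross and then cross back. Lanes of different vehicles meet nowhere else.

**Hiding places.** At the east point, vehicle 1 *hides* unless it is old, and vehicle 2 hides unless it is waiting. At the west point, the roles are exchanged. Before each point, crossings move the hiding lanes to the side farthest from the circle.

Choose an integer $b$ such that everything described so far lies in $|y|\le b$, and set

$$d=2b+1 .$$

Now displace the hiding lanes to $|y|\ge3\Lambda d$ along the arc of half-length $3\Lambda d$ centered at the east or west point, and bring them back afterward. The other lanes remain in $|y|\le b$. The conflict crossings are placed beyond this detour.

Each structure meets the slope and curvature bounds if it is given enough length, and its description in $(X,Y)$ does not involve $R$. Let $D$ bound $|y|$ on the road, as well as the arc distance of every structure from its compass point. Choose an integer $R\ge D/\varepsilon^2$, and let the workspace have radius $2R$. The instance is computable from the machine and $\Lambda$.

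### D. Undecidability

The next two lemmas relate the road to the computation.

**Lemma 5.** *Fix a bit sequence, and let $H$ be its halting row.*

1. *In the navigation version with $H<\infty$, a controller with range $d$ is successful with margin $\delta_0$. Each vehicle sends at most one message, of two bits.*
2. *In the safety version with $H=\infty$, a controller with range $d$ is safe with margin $\delta_0$.*
3. *In either version, a controller with unlimited range is successful with margin $\delta_0$, and both vehicles arrive by time $21R$.*

*Proof.* See Appendix D. ∎

**Lemma 6.** *In either version, consider a safe controller with range $\Lambda d$. There is a bit sequence, with halting row $H$, for which the following holds. For every integer $1\le n\le H$, there are disturbances $w_i^{n,c}$ on $[0,2\pi Rn]$, with $i\in\{1,2\}$ and $1\le c\le n+1$, such that:*

1. *$w_i^{n,c}$ extends $w_i^{n-1,\min\{c,n\}}$, where $w_i^{0,1}$ is the empty signal;*
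2. *if $|c_1-c_2|\le1$, the run under $(w_1^{n,c_1},w_2^{n,c_2})$ has no contact, and neither vehicle exits;*
3. *in that run, the state of vehicle $i$ in round $n$ is $s_n(c_i)$, except possibly for the entry $\alpha_-$ when $c_i=1$.*

*Proof.* See Appendix E. ∎

**Theorem 1.** *Fix a sufficiently small rational $\varepsilon>0$, and let $r=3\varepsilon^2$ and $\delta_0=\varepsilon^3/4$. From a machine that ignores its bits and an integer $\Lambda\ge1$, one can compute an instance with two vehicles (2), range $d$ and workspace radius $2R$ such that:*

1. *with unlimited range, a controller succeeds with margin $\delta_0$ by time $21R$;*
2. *if the machine halts, a controller with range $d$ succeeds with margin $\delta_0$;*
3. *for every safe controller with range $\Lambda d$, some disturbances keep both vehicles out of their goals until time $H$. If the machine does not halt, some disturbances keep them out forever.*

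*Proof.* Use the navigation version. Statements 1 and 2 follow from Lemma 5. For statement 3, apply Lemma 6 with $c_1=c_2=1$. The disturbances $w_i^{n,1}$ extend one another, and neither vehicle exits before time $2\pi RH\ge H$. ∎

**Corollary 1.** *For these vehicles, even on instances that are solvable with unlimited range:*

1. *no algorithm solves Problem 1, even with $\delta=\delta_0$ fixed;*
2. *no algorithm approximates, within any constant factor, the infimum of the ranges that admit a successful controller;*
3. *no computable function of the instance bounds the best worst-case arrival time on all instances that are solvable with margin $\delta_0$.*

*Proof.* Each would decide the halting problem. The first case is immediate. In the second, the infimum is at most $d$ if the machine halts and at least $\Lambda d$ otherwise, and $\Lambda$ is arbitrary. In the third, the function would give a computable upper bound on $H$ for every halting machine. ∎

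**Theorem 2.** *For the same two vehicles, no algorithm solves Problem 2. Moreover, there is an instance that admits a safe controller with margin $\delta_0$, but no safe digital controller.*

*Proof.* Use the safety version with $\Lambda=2$. Given a safe controller, the bit sequence of Lemma 6 must have $H=\infty$. Otherwise, the state for cell 1 in round $H$ would be a deleted state. By Lemma 5, a machine that ignores its bits therefore yields an instance that is safe with margin if the machine runs forever. If the machine halts, the instance has no safe controller. This proves the first assertion.

For the second, use $M^\star$ from Property 1. Lemma 5 provides a safe controller with margin. Suppose that a safe digital controller also exists. The proof of Lemma 6 applies to it if the measurement approximations are selected along with the disturbances. Indeed, every initial part of a run can be continued, and all continuations are safe.

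That proof generates $w_1^{n,n}$ by explicit feedbacks. They are (4) with $\sigma^\star(t)=t$, and the fork profiles that select *stay* in rounds $1,\dots,n-1$ and *go* in round $n$. No contact occurs, so vehicle 1 can be simulated alone. Between samples, its differential equation has a computable Lipschitz right-hand side, and can be integrated to any requested accuracy. Supply these approximations to the program, reusing them on common initial parts of the runs.

After the $n$th switchyard, distinct lanes are separated, so the simulation identifies the vehicle's state. Its symbol $a_n(n)$ contains $\beta_n$. Thus $M^\star$ runs forever on a computable sequence, contradicting Property 1. ∎

**Remark 1.** Rounding is not the obstruction in Theorem 2. Sufficiently small measurement and input errors are absorbed by the $O(\varepsilon)$ terms in Appendices B and C. The safe controller is noncomputable only because it consults the bit sequence. The theorem excludes every deterministic numerical predictive controller with this information pattern, whatever its horizon, cost or solver.

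### E. Connectivity Maintenance

We now allow any finite team of vehicles (2) and *escorts*. An escort is a disc of radius $r$ with dynamics $\dot p=u+w$, where $\|u\|\le2$ and $\|w\|\le\varepsilon\le1$. As in [1], two agents that are initially within distance $d$ form a *link*. Safety now also requires every link to remain shorter than $d$. At each sampling instant, agents joined by a chain of contacts share all their information.

**Theorem 3.** *For these teams:*

1. *Problem 1 is decidable on instances whose link graph is connected.*
2. *Problem 1 is undecidable on instances with two vehicles and two escorts whose link graph consists of two disjoint edges.*

*Proof.* See Appendix F. ∎

The first statement is an abstraction argument of the kind used in [5], combined with the guide construction of [18]. It shows that the continuous dynamics and the obstacles do not by themselves cause the undecidability.

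## V. Conclusions

For two fixed-speed vehicles under small bounded disturbances, limited sensing makes navigation among discs undecidable. Safety margins and unlimited communication within range do not remove this obstruction. Any sound synthesis procedure that always terminates must fail on some robustly solvable instances. Maintaining a connected communication graph, with relaying, restores decidability of the problem with a margin.

The constructed workspaces are large and have very narrow lanes, so the results do not describe typical instances. Our proof leaves open the cases of obstacle-free workspaces and of vehicles whose speed authority exceeds the disturbance.

## Appendix A. Proof of Lemma 1

Call a position *forbidden* if a vehicle centered there touches an obstacle. Let $S$ be a segment in the $Y$ direction, of length at least 6, whose distance from the road in the $(X,Y)$-plane is at least $20\varepsilon$. We claim that every $P\in S$ is forbidden.

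Choose $Q$ on the same line, within $3-\varepsilon$ of $P$, such that the segment of half-length 3 centered at $Q$ lies within $\varepsilon$ of $S$. In scaled coordinates, the physical disc of radius $r+3\varepsilon^3$ about $Q$ lies within $10\varepsilon$ of $S$. It therefore misses the road. The grid point nearest to $Q$ is then farther than $r+2\varepsilon^3$ from the road, so it is an obstacle center. Its distance from $P$ is at most $(3-\varepsilon)\varepsilon^2+\varepsilon^3=r$. This proves the claim.

Lane slopes are bounded. Hence a position that is not forbidden lies within $O(\varepsilon)$ of the road, or between two lanes less than 9 apart. Over any unit $X$-interval, away from the goal discs, each connected component of these positions has height at most $2Y^\star+100$.

Suppose that $|\Theta|$ reaches $K_1$. Over the next unit of $X$, (3) remains valid and $Y$ changes by at least $K_1-4>2Y^\star+100$. The vehicle would reach a forbidden position. Thus $|\Theta|<K_1$, and $X$ is increasing. Statements 1–3 follow from the description of the forbidden positions. The bound on $dY/dX$ extends statement 1 over the last $O(\varepsilon)$ of a fork's entry lane.

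At a crossing, (3) gives

$$\big|\,[Y(3)-Y(1)]-[Y(-1)-Y(-3)]\,\big|\le 8+4+O(\varepsilon)<13 .$$

A change of lane would make this quantity at least $4K-8=112$. Outside the junctions, forbidden positions separate the lanes. ∎

## Appendix B. Proof of Lemma 2

Put $E=Y-\gamma(X)$ and $\Phi=\Theta-\gamma'(X)$. By (3),

$$\frac{dE}{ds}=\Phi+W+O(\varepsilon),\qquad \frac{d\Phi}{ds}=u+Z,\qquad |Z|\le\kappa+O(\varepsilon)\le\frac{\eta}{10}.$$

The sampling period in $s$ is $\ell$, and $E_0=\Phi_0=0$. Set $\Psi_0=0$ and $\omega_j=0$ for $j<0$. Define

$$\omega_j=\frac{E_{j+1}-E_j}{\ell}-\Psi_j,\qquad \Psi_{k+1}=-\frac1m\sum_{j=k-m}^{k-1}\omega_j,\qquad u_k=\frac{\Psi_{k+1}-\Phi_k}{\ell}.$$

The constant input $u_k$ uses only measurements up to sample $k$.

Assume inductively that $|\Phi_k-\Psi_k|\le\ell\eta/10$, and that $|\omega_j|\le1+\eta/10$ for $j<k$. Since $\Psi_{k+1}-\Psi_k=-(\omega_{k-1}-\omega_{k-1-m})/m$, we have

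$$|u_k|\le\frac{2(1+\eta/10)}{2+\eta}+\frac{\eta}{10}\le1 .$$

Integration gives $|\Phi_{k+1}-\Psi_{k+1}|\le\ell\eta/10$, and $|\Phi-\Psi_k|\le2\ell$ throughout the interval. Therefore $|\omega_k|\le1+O(\varepsilon)\le1+\eta/10$. This closes the induction and also gives $|\Phi|\le1+\eta$.

In the identity $E_k=\ell\sum_{j<k}(\omega_j+\Psi_j)$, the coefficient of $\ell\omega_j$ is

$$1-\frac{\min\{m,\max\{0,k-j-2\}\}}{m}.$$

These coefficients are nonnegative and sum to at most $(m+3)/2$. Including the motion between samples,

$$|E|\le(1+\eta/10)(1+\eta/2)+O(\ell)\le1+\eta .\qquad∎$$

## Appendix C. Proof of Lemma 3

**Statement 1.** Let $(Y_0,\Theta_0)$ be the state at the first sample with $X\ge0$. Both entries have magnitude at most $1+\eta$. By symmetry, suppose that $Y_0+20\Theta_0\ge0$. Apply $u=1$ until the first sample with $X\ge21$. By (3),

$$Y(X)\ge \tfrac12X^2-X-1.01\,|X-20|-O(\varepsilon).$$

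This exceeds 179 for $X\ge19.99$, so the vehicle misses the island. Throughout the maneuver $|Y|<265$. At its end, $198<Y<265$ and $19.9<\Theta<22.1$.

From this state, take a reference that continues straight and then flattens with $\gamma''=-\kappa$, ending at height $Y^\star$ with zero slope. Flattening requires height at most $245/\kappa$ and length at most $23/\kappa$. Such a reference therefore exists and joins the upper lane before $X^\star$. Lemma 2 tracks it within the bay.

**Statement 2.** Consider the run with profile $W_0$, and put $V=\Theta+1$. On $[-30,0]$, we have $dY/dX=V+O(\varepsilon)$.

For $\xi\in[-30,-2]$, the run with profile $W_\xi$ agrees with this run up to $X=\xi$. At $X=\xi+2$, its offset is at most $Y(\xi)+2\Theta(\xi)+O(\varepsilon)$. That run is also safe, so Lemma 1 bounds this offset below by $-1-\eta-O(\varepsilon)$. Along the original run we obtain

$$Y+2V\ge1-\eta-O(\varepsilon)\qquad\text{on }[-30,-2]. \tag{5}$$

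Thus $Y+2\,dY/dX\ge1-2\eta$ on this interval. Integrating from $Y(-30)\ge-1.01$ gives

$$Y(-2)\ge1-2\eta-2.01e^{-14}\ge1-3\eta .$$

Apply the upper bound of Lemma 1 at $X=-1.98$. Since $u\ge-1$,

$$1+2\eta\ge1-3\eta+0.02\,V(-2)-\tfrac12(0.02)^2,$$

so $V(-2)\le0.0125$. Next,

$$Y(0)=Y(-2)+2V(-2)+\int_{-2}^0|X|\,u\,dX+O(\varepsilon)\le1+\eta+O(\varepsilon).$$

Together with (5), this yields $\int_{-2}^0|X|u\,dX\le4\eta$. Consequently,

$$\int_{-2}^0u\,dX\le\frac23\int_{-2}^0|X|u\,dX+\int_{-2}^0\Big|1-\frac23|X|\Big|\,dX\le3\eta+\frac56 .$$

It follows that

$$\Theta(0)\le0.0125-1+\tfrac56+3\eta+O(\varepsilon)<-0.15 .$$

On $[\varepsilon,20]$ the profile equals $-1$. Whatever the input,

$$Y(20)\le1.01-20(0.15)+200-20+O(\varepsilon)<178.5 .$$

By Lemma 1, the vehicle is below the island and remains there. Reflection gives the other case. ∎

## Appendix D. Feasibility Analysis

We prove Lemma 5. Each vehicle stays on the road by Lemmas 2 and 3, and records its fork outcomes, so it knows its cell. It selects moves as follows.

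- If there has been no contact, it enters $s_n(c)$ in round $n\le H$, where $c$ is its cell. It enters done in round $H+1$.
- If the first contact occurs in a round $n\le H$, the vehicles exchange their labels. In round $n+1$, each enters the quit state that names the other's label.

These moves are permitted by (1) and (M1)–(M4). We must check that the vehicles remain in step and never conflict.

**Timing.** Put $P_i=\sigma_i/(2\pi R)$, $P=(P_1+P_2)/2$ and $\Delta=(P_1-P_2)/2$. The vehicles pass each other for the $k$th time when $P=k/2-1/4$. Since $|\dot\sigma_i-1|\le2\varepsilon$,

$$|d\Delta/dP|\le3\varepsilon . \tag{6}$$

If both vehicles lie in $|y|\le b$ at a pass, their distance at the nearest sample is at most $2b+3h<d$. A pass without contact must therefore occur within arc distance $D$ of the east or west point. At such a pass, $\Delta$ is within $\varepsilon$ of a multiple of $1/2$.

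Initially $\Delta=0$. By (6) and induction, $|\Delta|\le\varepsilon$ at every pass before the first one with a contact. If there is a last such pass, both vehicles exit within three further laps. The same holds, counting from the start, if the first pass has a contact. Hence $|\Delta|\le10\varepsilon$ until they exit.

It follows that whenever the vehicles are within distance $d$, they are in the same round and have left their switchyards. In each round, the first pass is within $10\varepsilon$ laps of the east point, and the second is within $10\varepsilon$ laps of the west point.

**Cells.** We claim that if there is no contact through round $n\le H$, then the cells in round $n$ differ by at most 1. This holds for $n=1$. Suppose it holds for $n-1$. In round $n$, the difference is at most 2, and it equals 2 only when the cells are $n-1$ and $n+1$. In that case, one vehicle is old and the other is waiting. At one of the two passes neither hides, so a contact occurs. This proves the claim.

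**Conflicts.** In every working round, including that of the first contact, the cells differ by at most 2. Equal labels then mean equal cells, and consecutive labels mean consecutive cells in the same order. Correct states therefore avoid (C3) and (C4). In the final round, either both vehicles are in done, or both quit with correct labels. Thus (C1) and (C2) are avoided too.

Two vehicles on the road can be within distance $2r+\delta_0$ only at a crossing of their two lanes. Such a crossing exists only for conflicting states. The obstacle, workspace and goal margins hold by construction. This proves statements 1 and 2.

With unlimited range, the vehicles exchange labels at their first pass. They quit in round 2 and exit at the start of round 3, before time $21R$. ∎

## Appendix E. Impossibility Analysis

We prove Lemma 6 by induction on $n$, choosing $\beta_n$ in round $n$. At $n=0$, there is one cell and both vehicles are in $\iota$. Suppose that the construction is complete through round $n-1$, and that no row so far is halting. Since the controller is safe, Lemmas 1, 3 and 4 apply to every run below.

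**Step 1: the disturbances.** In a run without contact, a vehicle's motion depends only on its own disturbance. Thus $w_i^{n-1,\min\{c,n\}}$ determines the lane on which vehicle $i$ enters round $n$. Extend this disturbance by (4), with $\sigma^\star(t)=t$. If $c=n$, also apply the profile that selects *go* at the fork of that lane. If $c=n+1$, apply the profile that selects *stay*. Otherwise apply no lateral disturbance.

Call $(c_1,c_2)$ *close* if $|c_1-c_2|\le1$. For a close pair, $\min\{c_1,n\}$ and $\min\{c_2,n\}$ are also close, so there was no contact in earlier rounds. There is none while the vehicles traverse their switchyards, since they are nearly antipodal. Vehicle $i$ therefore leaves its switchyard in a state $q_i(c_i)$ that depends only on $i$ and $c_i$.

**Step 2: close pairs do not conflict.** Suppose that $q_1(c_1)$ and $q_2(c_2)$ conflict. Measured from the start of the lap, their lanes cross at $\sigma_1=\pi R/2+v$ and $\sigma_2=\pi R/2-v$, for some $|v|\le D$.

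After both vehicles have left their switchyards, change the schedules so that they reach this crossing simultaneously. The schedule rates differ from 1 by at most $D/R\le\varepsilon^2$, so Lemma 4 applies. The vehicles may now make contact, but Lemma 1 prevents them from changing lanes. At the scheduled instant, their distance is at most $4\varepsilon^2+O(\varepsilon^3)<2r$. This contradicts safety.

**Step 3: all states are working.** The close pairs form a connected bipartite graph on two copies of $\{1,\dots,n+1\}$. By Step 2 and (C1), all the states $q_i(c)$ are of the same kind. For $n=1$ they are working, because (M4) is unavailable from $\iota$.

Let $n\ge2$. The states cannot all be done, because the symbol $a_{n-1}(1)$ held for cell 1 is marked and not halting. They cannot all be quit states either. In that case $q_2(1)$ and $q_2(2)$ would carry the labels 1 and 2, and (C2) would require $q_1(1)$ to name both.

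**Step 4: the states are correct.** Rules (M1)–(M3) give the correct labels and ages. For $c<n$, the induction hypothesis and (1) give $\alpha_0=a_n(c)$. The unspecified entry at $c=1$ is harmless, because $F$ ignores it.

For $c=n$, each vehicle selects a bit in (M2). By (C3), the two bits agree, and we call their common value $\beta_n$. Thus $\alpha_0=a_n(n)$. For $c=n+1$, rule (M1) gives $\alpha_0=\alpha_+=\square$.

Now apply (C4) to the close pairs $(c,c+1)$ and $(c+1,c)$, for $1\le c\le n$. This fixes every remaining neighbor symbol, except $\alpha_-$ at cell 1. Statement 3 follows.

**Step 5: there is no contact.** An old vehicle has $c\le n-1$, and a waiting vehicle has $c=n+1$. A close pair cannot contain both. Hence at least one vehicle hides at the east point, and at least one hides at the west point.

Both vehicles follow $\sigma^\star(t)=t$ within $\varepsilon^3$. When both are within arc distance $3\Lambda d$ of one of these points, they are on opposite sides of the circle and one has $|y|\ge3\Lambda d$. At all other times, their separation in arc length is at least $6\Lambda d-1$. In either case, their distance exceeds $\Lambda d$.

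Thus the round has no contact. Each feedback in Step 1 therefore produces a time signal $w_i^{n,c}$ that is independent of the close partner. This completes the induction. ∎

## Appendix F. Proof of Theorem 3

**Statement 1.** Write the dynamics as $\dot x_i=f_i(x_i,u_i)+w_i$. Each $f_i$ is affine in the input, 1-Lipschitz in each argument, and bounded in norm by 2. We may assume $\delta\le1$. Put $\nu=\delta/100$. Choose a finite $\nu^2$-net of each agent's states in a neighborhood of the workspace, with headings taken modulo $2\pi$. Also choose a finite $\nu$-net of its admissible inputs.

Define a finite game on tuples $z$ of net states, starting from the rounded initial state. The controller selects net inputs $u_i$. The adversary then selects any $z'$ with

$$\|z_i'-z_i-\nu f_i(z_i,u_i)\|\le\nu(\varepsilon+\delta/2)\qquad\text{for all }i. \tag{7}$$

The controller wins if the safety constraints always hold with margin $\delta/2$, and the goal constraints eventually always hold with that margin. All these comparisons may be evaluated with error $\nu^2$. This is a finite game of perfect information with a safety and eventual-invariance objective, so its winner is computable. We answer "yes" exactly when the controller wins.

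Suppose that the controller wins. Apply its strategy to the rounded true states, with sampling period $\nu$. Consecutive rounded states make the left side of (7) at most $\nu\varepsilon+6\nu^2$, so they form a play of the game. Between samples, each agent stays within $4\nu$ of its rounded state. All constraints, including the links, therefore hold. Since the link graph is connected, every agent knows the full state at each sample. This is a successful decentralized controller.

Conversely, suppose that a controller succeeds with margin $\delta$. We win the game by simulating one of its runs $x(t)$, while maintaining

$$\|z_{i,k}-x_i(k\nu)\|\le\nu(\varepsilon+\delta).$$

On $[k\nu,(k+1)\nu)$, give the simulation the admissible disturbance $(z_{i,k}-x_i(k\nu))/\nu$. This determines its input on the interval. Play the net input $u_{i,k}$ nearest to the average of that input. After the adversary moves,

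$$z_{i,k+1}-x_i((k+1)\nu)=\big[z_{i,k+1}-z_{i,k}-\nu f_i(z_{i,k},u_{i,k})\big]+\int_{k\nu}^{(k+1)\nu}\big[f_i(z_{i,k},u_{i,k})-f_i(x_i,u_i)\big]dt .$$

The norm is at most $\nu(\varepsilon+\delta/2)+8\nu^2\le\nu(\varepsilon+\delta)$, as required. Each game state is thus within $2\nu$, agent by agent, of a run that succeeds with margin $\delta$. The play is winning.

**Statement 2.** Take the instance of Theorem 1 with $\Lambda=3$. Place an escort on each starting lane, at arc distance 1 behind its vehicle, rounding its position to accuracy $\varepsilon^5$. Give it the same goal disc. The links are exactly the two vehicle–escort pairs.

Suppose that the machine halts. The vehicles use the controller of Appendix D and ignore all other contacts with the opposite pair. Extend $p_i(t)$ to $-1\le t<0$ along the starting lane. At time $t_k$, escort $i$, with position $e_i$, applies

$$u=\frac{p_i(t_{k+1}-1)-e_i(t_k)}{h}.$$

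Inductively, this input has norm $1+O(\varepsilon)\le2$, and $\|e_i(t)-p_i(t-1)\|=O(h)<\varepsilon^3/3$. The escort stays at distance about 1 from its vehicle and clears the obstacles with margin $\delta_0$. At every pass it occupies the same lane as its vehicle, so it cannot collide with the other pair. The team succeeds with margin $\delta_0$.

Conversely, suppose that the four agents have a successful controller with range $d$. Let each vehicle simulate its own escort with zero disturbance. Both links are maintained, so a contact between the two pairs implies $\|p_1-p_2\|<3d$. Two vehicles with range $3d$ can therefore reproduce all the information exchanges of the team. They obtain a successful controller with range $\Lambda d$, and Theorem 1 implies that the machine halts. ∎
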